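# Optimal Rényi uncertainty relations with quantum memory for the Wehrl entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal uncertainty relation with quantum memory for the Rényi–Wehrl entropy, for all orders $1<p<q<\infty$ and any number of modes. It bounds the conditional sandwiched Rényi entropy of order $q$ of a heterodyne outcome in terms of the conditional entropy of order $p$ of the measured state. The best constant per mode, over memories of arbitrary finite dimension, is $1/\pi$ times the volume of an ideal hyperbolic tetrahedron. In the tripartite scenario, we bound the probability that two quantum memories both localize the outcome, within phase-space volumes $1/u$ and $1/v$ per mode. The exact decay exponent of the best such probability is the logarithmic Mahler measure of $1+uX+vY$. We also obtain the optimal Rényi relations, for the same orders and memories, for every quantum-limited attenuator and amplifier. All these results follow from a sharp operator Hölder inequality for coherent states.

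## 1 Introduction

An uncertainty relation with quantum memory limits how well observers with quantum side information can predict a measurement [1, 2]. The heterodyne measurement obeys such relations on its own, because coherent states overlap. The entropy of its outcome $Z$ is the Wehrl entropy [3], whose minimum was found by Lieb [4]. De Palma [5] brought quantum memory into this problem. For an $M$-mode system $A$ with finite energy and memories $B,C$ with finite entropy, he derived from the conditional Entropy Power Inequality [6] the optimal relations
$$S(Z|B)\ge M\ln\big(e^{S(A|B)/M}+1\big),\qquad S(Z|B)+S(Z|C)\ge M\ln4. \tag{1}$$

These relations locate the threshold beyond which prediction must fail. They do not give the rate at which the probability of success decays beyond it. That question requires Rényi entropies.

Without memory, sharp Rényi inequalities are known for the heterodyne measurement [4, 7], and recently for other Gaussian maps [8, 9]. With memory, the optimal constants are completely bounded $p\to q$ norms [10]. These norms are multiplicative and have a simple variational formula for $p=1$ [11], but to our knowledge they had not been evaluated for the maps considered here when $1<p<q<\infty$. The closest one-shot relation is the one between the min-entropy of position and the max-entropy of momentum [12]. The key distribution problem that motivated [5] has meanwhile been solved by other methods [13].

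We evaluate these constants. For $1<p<q<\infty$ and any finite-dimensional memory, we prove (Theorem 2)
$$\frac{q-1}{q}\,S_q(Z|B)\ \ge\ \frac{p-1}{p}\,S_p(A|B)+\frac M\pi\,\mathrm{Vol},$$
where $\mathrm{Vol}$ is the volume of the ideal hyperbolic tetrahedron with dihedral angles $\pi/q$, $\pi/p-\pi/q$ and $\pi-\pi/p$. No larger constant is valid for all dimensions of the memory (Theorem 4).

For two memories, we prove that both localize $Z$ within volumes $u^{-M}$ and $v^{-M}$ with probability at most $e^{-M\mathfrak m(u,v)}$, where $\mathfrak m(u,v)$ is the logarithmic Mahler measure of $1+uX+vY$ (Theorem 3). This exponent is exact (Theorem 5), and it is also the exact exponent of a monogamy game in the spirit of [14].

Finally, [5] uses an asymptotic equivalence between the heterodyne measurement and an amplifier with infinite gain. We prove that for the optimal constants the equivalence is exact at every gain $g\ne1$, up to an explicit factor. This gives the optimal relations for the quantum-limited amplifier and for the pure-loss channel (Theorem 6).

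Everything rests on an operator Hölder inequality (Theorem 1), whose proof does not identify the optimizers. We take a maximizer of a truncated problem and enlarge both memories by one qubit. Near-optimality then bounds the error with which each memory can estimate the ladder operator of $A$, and these bounds fix the conditional entropy of the maximizer. That entropy is a derivative of the logarithm of the best constant, and the hyperbolic volume arises by integration. Testing maximizers on tensor products goes back to Lieb [15], and second variations along regularized optimizing sequences are used for von Neumann entropies in [16]. We do not treat orders below one or more than two memories.

Section 2 fixes the notation, and Section 3 proves the operator inequality. Sections 4 and 5 contain the bipartite and tripartite relations, and Section 6 their optimality. Section 7 treats attenuators and amplifiers. Three auxiliary lemmas are in the Appendix.

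## 2 Gaussian quantum systems

Let $A$ consist of $M$ modes with ladder operators $a_i$ and photon number $N$. Memories have separable Hilbert spaces. We omit identity factors in tensor products, write $\psi_B$ for a marginal of $|\psi\rangle\langle\psi|$, and denote Schatten norms by $\|\cdot\|_p$.

### 2.1 Coherent states

Let $D_A(\xi)=e^{\xi\cdot a^\dagger-\bar\xi\cdot a}$ and $|z\rangle=D_A(z)|0\rangle$. We measure volumes in $\mathbb C^M$ with $dz=d^{2M}z/\pi^M$, so that $\int|z\rangle\langle z|\,dz=\mathbb I$. The heterodyne measurement is $\mathcal M(\rho)(z)=\langle z|\rho|z\rangle$.

An operator on $ZB$ is a function of $z$ with values in the operators on $B$, and $\mathrm{Tr}_Z=\int dz$. A *density* on $B$ is such a function $\omega\ge0$ whose integral $\bar\omega=\int\omega(z)\,dz$ is bounded.

### 2.2 The quantum-limited attenuator and amplifier

Put $D_Z(\xi)=e^{\xi\cdot\bar z-\bar\xi\cdot z}$. For $X\in\{A,Z\}$, a state on $XB$ is determined by $\chi_\rho(\xi)=\mathrm{Tr}_X[\rho\,D_X(\xi)^\dagger]$. Let $\Phi_g$ be the quantum-limited attenuator for $0<g<1$ and the quantum-limited amplifier for $g>1$. Then
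$$\chi_{\Phi_g(\rho)}(\xi)=e^{-|g-1||\xi|^2/2}\chi_\rho(\sqrt g\,\xi),\qquad \chi_{\mathcal M(\rho)}(\xi)=e^{-|\xi|^2/2}\chi_\rho(\xi). \tag{2}$$

### 2.3 Conditional Rényi entropies

Let $B$ be finite-dimensional, $1<p<\infty$ and $x=1-1/p$. For $\rho\ge0$ on $XB$, define
$$\|\rho\|_{(1,p)}=\inf\big\{\|Y\|_p:\ \rho=KYK^\dagger,\ Y\ge0,\ K\text{ acts on }B,\ \|K\|_{2/x}\le1\big\}. \tag{3}$$
The sandwiched conditional Rényi entropy of a state is $S_p(X|B)=-\frac1x\ln\|\rho\|_{(1,p)}$ [11, 18].

### 2.4 Hyperbolic volume and Mahler measure

Throughout, $\alpha,\beta,\gamma>0$ satisfy $\alpha+\beta+\gamma=1$, and
$$s=\beta+\gamma,\qquad q=1/\alpha,\qquad p=1/(\alpha+\beta). \tag{4}$$
This parametrizes all pairs $1<p<q<\infty$. Define
$$V(\beta,\gamma)=\Lambda(\alpha)+\Lambda(\beta)+\Lambda(\gamma),\qquad \Lambda(x)=-\int_0^x\ln(2\sin\pi t)\,dt.$$
Then $\pi V$ is the volume of the ideal hyperbolic tetrahedron with dihedral angles $\pi\alpha,\pi\beta,\pi\gamma$ [19]. The function $V$ tends to zero at the boundary of its domain, and
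$$\partial_\beta V=\ln\frac{\sin\pi\alpha}{\sin\pi\beta},\qquad \partial_\gamma V=\ln\frac{\sin\pi\alpha}{\sin\pi\gamma}. \tag{5}$$

For $u,v>0$, let
$$\mathfrak m(u,v)=\int_0^1\!\!\int_0^1\ln\big|1+ue^{2\pi ix}+ve^{2\pi iy}\big|\,dx\,dy.$$
This function is continuous and is given by the Cassaigne–Maillot formula [20]. If $1,u,v$ are the sides of a nondegenerate triangle with opposite angles $\pi\alpha,\pi\beta,\pi\gamma$, then
$$\mathfrak m(u,v)=V(\beta,\gamma)+\beta\ln u+\gamma\ln v. \tag{6}$$
Otherwise $\mathfrak m(u,v)=\ln\max\{1,u,v\}$.

## 3 Hölder inequality for coherent states with quantum memory

**Theorem 1 (operator Hölder inequality for coherent states).** *For any densities $\omega_B,\omega_C$ on quantum systems $B,C$,*
$$\int|z\rangle\langle z|\otimes\omega_B(z)^\beta\otimes\omega_C(z)^\gamma\,dz\ \le\ e^{-MV(\beta,\gamma)}\ \mathbb I_A\otimes\bar\omega_B^{\,\beta}\otimes\bar\omega_C^{\,\gamma}. \tag{7}$$
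*For every $M$, no smaller constant is valid for all finite-dimensional $B$ and $C$.*

*Remark.* For scalar densities the best constant is $\alpha^{\alpha M}$ [4]. At $\alpha=\beta=\gamma=1/3$, quantum memory therefore lowers the exponent from $0.3662\ldots$ to $0.3230\ldots$

### 3.1 Proof of Theorem 1

It suffices to treat finite-dimensional memories. Indeed, $P\omega^\beta P\le(P\omega P)^\beta$ for any projector $P$, and $(P\bar\omega P)^\beta\to\bar\omega^\beta$ strongly as $P\uparrow\mathbb I$. It also suffices to treat $M=1$: we can integrate one mode at a time, and tensor powers preserve optimality.

Let $c_*(\beta,\gamma)$ be the best constant for $M=1$. Let $c_{d,R}$ be the best constant for memories of dimension at most $d$ and bounded densities supported in the disk $|z|^2\le R$, and put $c_R=\sup_dc_{d,R}$. Monotone convergence and the operator monotonicity of the powers give $c_*=\sup_Rc_R$.

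#### Step 1: maximizers of the truncated problem

We always restrict $B,C$ to the supports of $\bar\omega_B,\bar\omega_C$. The best constant for given densities is then $\|L\|^2$, where $L=L_{\beta\gamma}$ maps into $L^2(\mathbb C;\mathcal H_{BC})$ by
$$(L\psi)(z)=\Big(\omega_B(z)^{\beta/2}\bar\omega_B^{-\beta/2}\otimes\omega_C(z)^{\gamma/2}\bar\omega_C^{-\gamma/2}\Big)\langle z|\psi\rangle.$$
For a vector $F$ on $ABC$, let $F(z)=\langle z|F\rangle$ have marginals $F_B(z),F_C(z)$. Define
$$\mathcal W_R(F)=\Big(\int_{|z|^2\le R}\mathrm{Tr}\,F_B(z)^q\,dz\Big)^{1/q},\qquad \mathcal N(F)=\max_{\tau_B,\tau_C}\langle F|\tau_B^\beta\otimes\tau_C^\gamma|F\rangle,$$
where the maximum is over states. By Hölder's inequality,
$$\mathcal W_R(F)=\max\int_{|z|^2\le R}\langle F(z)|\omega_B(z)^\beta\otimes\omega_C(z)^\gamma|F(z)\rangle\,dz \tag{8}$$
over densities of total trace at most one. The maximum is attained at $\omega_B\propto F_B^q$, $\omega_C\propto F_C^q$.

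**Lemma 1 (extremal triples).** *For every $d$ and $R>0$ we have $0<c:=c_{d,R}\le1$. There are a unit vector $\psi$ and densities $\omega_B,\omega_C$, admissible for $c_{d,R}$, with the following properties.*

*(a) $\psi_B=\bar\omega_B$, $\psi_C=\bar\omega_C$ and $\|L\psi\|^2=\|L\|^2=c$.*

*(b) The vector $F=\psi_B^{-\beta/2}\psi_C^{-\gamma/2}\psi$ satisfies $F_B(z)=c\,\omega_B(z)^\alpha$ on the disk. With $G=L\psi/\sqrt c$, the marginals of $G(z)$ are $\omega_B(z)$ and $\omega_C(z)$.*

*(c) $\|a^k\psi\|^2\le R^k$ for all $k$.*

*(d) $S(Z|B)_\omega-S(Z|C)_\omega=S(A|B)_\psi$, and for all $\beta',\gamma'>0$ with $\beta'+\gamma'<1$,*
$$\ln c_*(\beta',\gamma')\ge\ln c-(\beta'-\beta)S(Z|B)_\omega-(\gamma'-\gamma)S(Z|C)_\omega. \tag{9}$$

*Proof.* We first show that $c=\sup\mathcal W_R/\mathcal N$. The inequality $\ge$ follows from (8). Conversely, take admissible densities and a unit vector $\psi$ with invertible marginals on $B$ and $C$; such vectors are dense. Define $F$ as in (b), and
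$$\omega_B'(z)^\beta=\psi_B^{\beta/2}\bar\omega_B^{-\beta/2}\omega_B(z)^\beta\bar\omega_B^{-\beta/2}\psi_B^{\beta/2},$$
and likewise $\omega_C'$. By Lemma 4, these densities have total trace at most one and $\mathcal N(F)\le1$. By (8), $\|L\psi\|^2\le\mathcal W_R(F)$, which proves the claim.

The set $\{\mathcal N\le1\}$ is closed, bounded and convex, and $\mathcal W_R$ is weakly sequentially continuous by dominated convergence. Hence there is a maximizer $F$ with $\mathcal N(F)=1$. Put $\omega_B=(F_B/c)^q$ and $\omega_C=(F_C/c)^q$ on the disk. Since $F$ is determined by its values on the disk, it lies in the supports of $\bar\omega_B,\bar\omega_C$. For $\psi=\bar\omega_B^{\beta/2}\bar\omega_C^{\gamma/2}F$,
$$c=\|L\psi\|^2\le c\,\|\psi\|^2\le c\,\mathcal N(F)=c.$$
Thus $\|\psi\|=1$, $L^\dagger L\psi=c\psi$, and $(\bar\omega_B,\bar\omega_C)$ attains $\mathcal N(F)$. The equality case of Hölder's inequality gives $\mathrm{Tr}_{AC}[\bar\omega_C^\gamma|F\rangle\langle F|]=\bar\omega_B^{1-\beta}$, that is, $\psi_B=\bar\omega_B$. The same holds for $C$. This proves (a), and (b) follows from the Schmidt decomposition of $F(z)$.

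For (c), note that $a^k\psi=L^\dagger(z^kG)/\sqrt c$.

The identity in (d) holds because $\omega_B(z)$ and $\omega_C(z)$ have the same nonzero spectrum and $\psi$ is pure. Imaginary parts in $\beta',\gamma'$ only multiply $L_{\beta'\gamma'}$ by contractions on the two sides. By the three-lines theorem, $\ln\|L_{\beta'\gamma'}\|^2$ is therefore convex. It is at most zero at $(0,0)$, $(1,0)$ and $(0,1)$, so $c\le1$. It dominates $\ln\|L_{\beta'\gamma'}\psi\|^2$, with equality at $(\beta,\gamma)$. By (a) and (b), the $\beta'$-derivative of the latter function at that point is
$$\langle G|\ln\omega_B|G\rangle-\langle\psi|\ln\bar\omega_B|\psi\rangle=-S(Z|B)_\omega,$$
and similarly for $\gamma'$. This gradient is a subgradient of the convex function, and (9) follows. ∎

#### Step 2: adding a qubit to each memory

Fix an extremal triple, and write $\rho=\psi_{AB}$, $\sigma=\psi_B$ and $n=\mathrm{Tr}\rho N\le R$. We measure the error of $B$ in estimating $a^\dagger$ by
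$$\Sigma(t)=\min_KQ_t(a^\dagger+K),\qquad Q_t(X)=\mathrm{Tr}\,\rho\,(XX^\dagger+tX^\dagger X),\qquad t>0, \tag{10}$$
where $K$ acts on $B$. Clearly $0\le\Sigma(t)\le(n+1)(1+t)$. Let $d\nu=dt/(1+t)^2$, a probability measure on $(0,\infty)$.

Fix $\kappa>0$. For $-1<x<1$ we have the Stieltjes representation
$$k_x(\lambda):=\frac{(\kappa\lambda)^x-1}{\kappa\lambda-1}=\int_0^\infty\frac{w_x(t)}{\lambda+t}\,dt,\qquad w_x(t)=\frac{\sin\pi x}{\pi}\,\frac{(\kappa t)^x}{1+\kappa t}. \tag{11}$$
For $0<x<1$ and a state $\rho$ with eigenvalues $\rho_i$ in a complete eigenbasis, let
$$J_x^\rho(X)=\sum_{i,j:\ \rho_j>0}\frac{\rho_j|X_{ij}|^2}{k_x(\rho_i/\rho_j)}.$$
Finally, put
$$\Gamma_\kappa=n+\alpha-\kappa^\beta k_\alpha(1)\sup_K\big[J^\rho_{\alpha+\beta}(a^\dagger+K)-J^\sigma_\beta(K)\big]. \tag{12}$$

**Lemma 2 (gain from one qubit).** *There are $\epsilon_0,C_0>0$, depending only on $\beta,\gamma,\kappa,R$, such that for $0<\epsilon<\epsilon_0$,*
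$$\ln c_{2d,(1+\epsilon)R}\ \ge\ \ln c_{d,R}+\epsilon\,\Gamma_\kappa-C_0\,\epsilon^{3/2}.$$

*Proof.* Let $B',C'$ be qubits, let $b=|1\rangle\langle0|$ act on $B'$, and put $\varphi=\mathrm{diag}(\varphi_0,\varphi_1)=\mathrm{diag}(1,\kappa)/(1+\kappa)$.

We need an expansion. Let $\tau$ be a finite-rank state, $\tau_0=\tau\otimes\varphi$, and let $T=1+\delta(Xb+X^\dagger b^\dagger)+\delta^2Y+o(\delta^2)$ be Hermitian. Then
$$\|\tau_0^{x/2}T\tau_0^{x/2}\|_{1/x}=1+\delta^2\Big[\mathrm{Tr}\,\tau_0Y+\varphi_0\big(J_x^\tau(X)-\mathrm{Tr}\,\tau X^\dagger X\big)\Big]+o(\delta^2). \tag{13}$$
This is second-order perturbation theory for $x\,\mathrm{Tr}(\cdot)^{1/x}$ on the support of $\tau_0$. With $\mu=\tau_i\varphi_1$ and $\mu'=\tau_j\varphi_0$, the coefficient of $|X_{ij}|^2$ is
$$(\mu\mu')^x\,\frac{\mu^{1-x}-\mu'^{\,1-x}}{\mu^x-\mu'^{\,x}}=\mu'\Big(\frac1{k_x(\tau_i/\tau_j)}-1\Big).$$

*The competitor.* Let $\phi(w)=(1+wb)\sum_i\varphi_i^{\alpha/2}|ii\rangle$. Let $\Omega_{B'}(w),\Omega_{C'}(w)$ be the $q$-th powers of its marginals, normalized to unit trace. They are real-analytic near $w=0$, where they equal $\varphi$, and their first-order terms are off-diagonal. By (13) with trivial $\tau$,
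$$\|\phi(w)_{B'}\|_q=1+\varphi_0|w|^2/k_\alpha(1)+O(|w|^3).$$
For real $\delta$, put $\epsilon=\varphi_0\delta^2/k_\alpha(1)$ and $\eta=1/(1+\epsilon)$. Define
$$\tilde F=\eta^{N/2}(1+\delta a^\dagger b)\,F\otimes\phi(0),\qquad \tilde\omega_B(z/\sqrt\eta)=\eta\,\omega_B(z)\otimes\Omega_{B'}(\delta\bar z),$$
and likewise $\tilde\omega_C$. These densities are admissible for $c_{2d,(1+\epsilon)R}$, and their integrals $\tilde\sigma_B,\tilde\sigma_C$ are states. Moreover,
$$\tilde F(z/\sqrt\eta)=e^{-\epsilon|z|^2/2}F(z)\otimes\phi(\delta\bar z).$$
Testing the truncated inequality on $\tilde F$ gives
$$(1+\epsilon)^\alpha\big(1+O(|\delta|^3)\big)\,c_{d,R}\le c_{2d,(1+\epsilon)R}\,\mathcal D(\delta),\qquad \mathcal D(\delta)=\langle\tilde F|\tilde\sigma_B^\beta\otimes\tilde\sigma_C^\gamma|\tilde F\rangle, \tag{14}$$
with an error independent of $d$.

Let $\sigma_0=\sigma\otimes\varphi$ and $E_B=\sigma_0^{-\beta/2}\tilde\sigma_B^\beta\sigma_0^{-\beta/2}$, and define $E_C$ likewise with exponent $\gamma$. With $\delta'=\kappa^{\beta/2}\delta$ and $\psi_0=\psi\otimes\sum_i\varphi_i^{1/2}|ii\rangle$,
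$$\mathcal D(\delta)=\langle\psi_0|T\otimes E_C|\psi_0\rangle,\qquad T=(1+\delta'ab^\dagger)\,\eta^NE_B\,(1+\delta'a^\dagger b).$$

*The remainder is uniform in $d$.* We have $\tilde\sigma_B=\sigma_0^{1/2}(1+H)\sigma_0^{1/2}$, where
$$H=\int\sigma^{-1/2}\omega_B(z)\sigma^{-1/2}\otimes\big(\varphi^{-1/2}\Omega_{B'}(\delta\bar z)\varphi^{-1/2}-1\big)\,dz.$$
The first factor is a POVM supported in the disk. Hence $H$ extends holomorphically in $\delta$, with $\|H\|\le1/2$, to a complex disk independent of $d$. The resolvent formula for the power $\beta$ gives
$$E_B=1+\frac{\sin\pi\beta}\pi\int_0^\infty t^\beta\,\frac{\sigma_0^{(1-\beta)/2}}{t+\sigma_0}\;H\Big(1+\frac{\sigma_0}{t+\sigma_0}H\Big)^{-1}\frac{\sigma_0^{(1-\beta)/2}}{t+\sigma_0}\,dt.$$
The middle factor has norm at most one, and replacing it with the identity turns the second term into $\beta$. By Cauchy–Schwarz, $\|E_B\|\le2$ on that disk, and likewise $\|E_C\|\le2$. Lemma 1(c) gives
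$$\langle\psi|4^N|\psi\rangle=\sum_k\frac{3^k}{k!}\|a^k\psi\|^2\le e^{3R}.$$
Shrinking the disk so that $|\eta|\le2$, we see that $\mathcal D$ is holomorphic and bounded there, independently of $d$. By Cauchy's estimates, its second-order Taylor remainder is $O(|\delta|^3)$ uniformly in $d$.

*The Taylor coefficients.* Here $d$ is fixed. Write $E_B=1+\delta'(Kb+K^\dagger b^\dagger)+\delta'^2Y+o(\delta^2)$. Since $\mathrm{Tr}\,\tilde\sigma_B=1$, (13) gives
$$\mathrm{Tr}\,\sigma_0Y=-\varphi_0\big(J_\beta^\sigma(K)-\mathrm{Tr}\,\sigma K^\dagger K\big).$$
With $X=a^\dagger+K$, we have on the support of $\rho_0=\rho\otimes\varphi$
$$T=1+\delta'(Xb+X^\dagger b^\dagger)+\delta'^2\big[Y+(X^\dagger X-K^\dagger K)b^\dagger b\big]-\epsilon N+o(\delta^2).$$
Hölder's inequality with $\mathrm{Tr}\,\tilde\sigma_C=1$, followed by (13), yields
$$\mathcal D(\delta)\le\|\rho_0^{1/2p}\,T\,\rho_0^{1/2p}\|_p=1-\epsilon n+\varphi_0\delta'^2\big[J^\rho_{\alpha+\beta}(X)-J^\sigma_\beta(K)\big]+o(\delta^2).$$
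Since $\varphi_0\delta'^2=\epsilon\kappa^\beta k_\alpha(1)$, the second-order Taylor polynomial of $\mathcal D$ is at most $1+\epsilon(\alpha-\Gamma_\kappa)$. Taking logarithms in (14) proves the lemma. ∎

#### Step 3: the gain controls the estimation error

Put $r=\sin\pi\gamma/\sin\pi\beta$.

**Lemma 3.** *For every $\kappa>0$,*
$$k_\alpha(1)\,\Gamma_\kappa\ge\int h_\kappa(t)\big(\Sigma(t)-rt^s\big)\,d\nu,\qquad h_\kappa(t)=\frac{\sin\pi\beta}\pi\,t^{-\beta}\,\frac{1-(\kappa t)^\alpha/r}{1+\kappa t}. \tag{15}$$

*Proof.* On the operators on $B$, let $\langle K,K'\rangle=\mathrm{Tr}\,\sigma K^\dagger K'$ and $\Delta K=\sigma K\sigma^{-1}$. Then $Q_t(K)=\langle K,(\Delta+t)K\rangle$ and $J_x^\sigma(K)=\langle K,k_x(\Delta)^{-1}K\rangle$. Define $y$ by $\langle K,y\rangle=\mathrm{Tr}\,\rho K^\dagger a^\dagger$ for all $K$.

Since $a^\dagger$ commutes with $K$, the mixed term of $Q_t$ is $Q_t(K,a^\dagger)=(1+t)\langle K,y\rangle$. The minimum in (10) is therefore attained at
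$$X_t^0=a^\dagger-(1+t)(\Delta+t)^{-1}y,$$
which is $Q_t$-orthogonal to every $K$, and
$$\Sigma(t)=(n+1)(1+t)-1-(1+t)^2\langle y,(\Delta+t)^{-1}y\rangle. \tag{16}$$

Let $f(t)=w_\alpha(t)/\big((1+t)k_\alpha(1)\big)$ and $y'=k_\alpha(\Delta)y/k_\alpha(1)$. By (11), $\int f\,dt=1$ and $\int fX_t^0\,dt=a^\dagger-y'$. Hence, for any $K$, the operators
$$X_t=f(t)X_t^0+w_{\alpha+\beta}(t)(\Delta+t)^{-1}k_{\alpha+\beta}(\Delta)^{-1}(K+y')$$
integrate to $a^\dagger+K$. Cauchy–Schwarz on each matrix element, and then orthogonality, give
$$J^\rho_{\alpha+\beta}(a^\dagger+K)\le\int\frac{Q_t(X_t)}{w_{\alpha+\beta}(t)}\,dt=\int\frac{f^2\,\Sigma}{w_{\alpha+\beta}}\,dt+J^\sigma_{\alpha+\beta}(K+y').$$
Since $k_{\alpha+\beta}(\lambda)=k_\beta(\lambda)+(\kappa\lambda)^\beta k_\alpha(\lambda)$, Cauchy–Schwarz also gives
$$J^\sigma_{\alpha+\beta}(K+y')\le J_\beta^\sigma(K)+\big\langle y',(\kappa\Delta)^{-\beta}k_\alpha(\Delta)^{-1}y'\big\rangle.$$
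Let $j(\lambda)=\lambda^{-\beta}k_\alpha(\lambda)=\kappa^\beta\big(k_{\alpha-\beta}(\lambda)-k_{-\beta}(\lambda)\big)$. Inserting the last two bounds in (12),
$$k_\alpha(1)\Gamma_\kappa\ge(n+\alpha)j(1)-\langle y,j(\Delta)y\rangle-\kappa^\beta\int\frac{w_\alpha^2}{w_{\alpha+\beta}}\,\Sigma\,d\nu.$$
By (11) and (16),
$$\langle y,j(\Delta)y\rangle=(n+1)j(1)+j'(1)-\kappa^\beta\int(w_{\alpha-\beta}-w_{-\beta})\,\Sigma\,d\nu.$$
The identity $\sin\pi(\alpha-\beta)\sin\pi(\alpha+\beta)=\sin^2\pi\alpha-\sin^2\pi\beta$ shows that
$$\kappa^\beta\big(w_{\alpha-\beta}-w_{-\beta}-w_\alpha^2/w_{\alpha+\beta}\big)=h_\kappa.$$
Thus $k_\alpha(1)\Gamma_\kappa\ge\int h_\kappa\Sigma\,d\nu-sj(1)-j'(1)$. Finally, differentiating $\lambda^sj(\lambda)=\kappa^{-\gamma}\big(k_{\alpha+\gamma}(\lambda)-k_\gamma(\lambda)\big)$ at $\lambda=1$ gives
$$sj(1)+j'(1)=\kappa^{-\gamma}\int(w_\gamma-w_{\alpha+\gamma})\,d\nu=\int h_\kappa(t)\,rt^s\,d\nu.\qquad∎$$

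#### Step 4: the conditional entropy of the maximizers

The function $\ln c_R$ is nondecreasing and at most zero. It therefore has points of differentiability $R_l\to\infty$ at which $\varrho_l=R\,\partial_R\ln c_R$ tends to zero. Fix $R=R_l$ and an extremal triple for each $d$. In Lemma 2, let first $d\to\infty$ and then $\epsilon\to0$. We get
$$\limsup_{d\to\infty}\Gamma_\kappa\le\varrho_l\qquad\text{for every }\kappa>0.$$

Fix $0<x<\gamma$. Then
$$\int_0^\infty h_\kappa(t)\,\kappa^{x-1}d\kappa=\sin\pi\beta\,\Big(\frac1{\sin\pi x}-\frac1{r\sin\pi(x+\alpha)}\Big)\,t^{-\beta-x}.$$
The bracket is positive, because $\sin\pi(x+\alpha)/\sin\pi x$ is strictly decreasing and equals $1/r$ at $x=\gamma$.

We integrate (15) against $\kappa^{x-1}d\kappa$. The function $\kappa\mapsto k_\alpha(1)$ is integrable for this measure. Since $\Sigma(t)\le(R+1)(1+t)$, the right-hand side of (15) has an integrable majorant independent of $d$. Fatou's lemma gives
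$$\limsup_{d\to\infty}\int t^{-\beta-x}\,\Sigma\,d\nu\le r\int t^{\gamma-x}d\nu+C_x\varrho_l,$$
where $C_x$ depends only on $x,\beta,\gamma$. By Lemma 6, the integral on the left is at least $e^{S(A|B)_\psi}$. Letting $l\to\infty$ and then $x\uparrow\gamma$,
$$\limsup_{l\to\infty}\limsup_{d\to\infty}S(A|B)_\psi\le\ln r.$$
Exchanging $B$ and $C$ gives the upper bound $-\ln r$ for $S(A|C)_\psi=-S(A|B)_\psi$, for the same triples. Hence there is a sequence of extremal triples with $c\to c_*$ and $S(A|B)_\psi\to\ln r$.

#### Step 5: integration

Along this sequence, Lemma 1(d) becomes
$$\ln c_*(\beta+\theta,\gamma-\theta)\ge\ln c_*(\beta,\gamma)-\theta\ln\frac{\sin\pi\gamma}{\sin\pi\beta}.$$
This holds at every point of the open segment $\beta+\gamma=s$. On that segment, $\ln c_*$ thus has supporting lines everywhere with a continuous slope, and this slope is its derivative. By (5), $\ln c_*+V$ is constant on the segment.

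It remains to show that $c_*\to1$ as $\gamma\to0$ with $s$ fixed. We know that $c_*\le1$, and the inequality with constant $c_*$ extends to infinite-dimensional memories. Take $C$ trivial and $B$ one mode. For $m>0$ and $\mu^2=m/(m+\alpha)$, choose
$$F=\sum_k\mu^k|k\rangle_A|k\rangle_B,\qquad \omega_C(z)=\frac{e^{-|z|^2/(m+\alpha)}}{m+\alpha},\qquad \omega_B(z)=\omega_C(z)\,|\mu\bar z\rangle\langle\mu\bar z|.$$
Then $\bar\omega_B$ is the thermal state with mean photon number $m$. Testing on $F$ gives
$$c_*\ge(m+\alpha)^\alpha\Big[(m+1)^\beta-\frac{m^{1+\beta}}{m+\alpha}\Big].$$
As $\beta\to s$ and then $m\to\infty$, the right-hand side tends to $s+\alpha=1$. Hence $c_*=e^{-V}$, and Theorem 1 is proved. ∎

Since $V$ is differentiable, (9) now shows that along any sequence of extremal triples with $c\to e^{-V}$,
$$S(Z|B)_\omega\to\partial_\beta V,\qquad S(Z|C)_\omega\to\partial_\gamma V. \tag{17}$$

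## 4 Bipartite quantum memory uncertainty relation

**Theorem 2 (bipartite Rényi uncertainty relation).** *Let $1<p<q<\infty$, and let $\rho$ be a state of an $M$-mode system $A$ and a finite-dimensional memory $B$. Then*
$$\frac{q-1}q\,S_q(Z|B)_{\mathcal M(\rho)}\ \ge\ \frac{p-1}p\,S_p(A|B)_\rho+M\,V\Big(\frac1p-\frac1q,\ 1-\frac1p\Big). \tag{18}$$

*Proof.* With the notation (4), the claim is $\|\mathcal M(\rho)\|_{(1,q)}\le e^{-MV}\|\rho\|_{(1,p)}$. By homogeneity and Lemma 5, we may assume that $\|\rho\|_{(1,p)}=1$ and $\rho=\sigma^{\gamma/2}\tau^{1-\gamma}\sigma^{\gamma/2}$, for a state $\tau$ on $AB$ with invertible marginal $\sigma$ on $B$.

Let $\tau_k\uparrow\tau$ be finite-rank spectral truncations, and let $\psi$ be a minimal purification of $\tau_k$ on $ABC$. By Lemma 4(ii), the vector $F=\sigma^{-\beta/2}\psi_C^{-\gamma/2}\psi$ has $\mathcal N(F)\le1$. Theorem 1 and (8), taken over all of $\mathbb C^M$, show that
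$$F_B(z)=\sigma^{-\beta/2}\langle z|\tau_k^{1-\gamma}|z\rangle\sigma^{-\beta/2}$$
has $q$-norm at most $e^{-MV}$. By monotone convergence, $\|\sigma^{-s/2}\mathcal M(\rho)\sigma^{-s/2}\|_q\le e^{-MV}$. Take $K=\sigma^{s/2}$ in (3). ∎

*Remark.* If $\gamma=\lambda s$ and $s\to0$, then $V/s\to-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$. Divided by $s$, the relations (18) then take the form of the tangent lines to the first relation in (1).

## 5 Tripartite quantum memory uncertainty relation

A *test of volume $u^{-M}$* on $B$ is a density with $0\le P(z)\le\mathbb I$ and $\bar P\le u^{-M}\mathbb I$. For example, an observer may measure $B$ and announce a region of volume at most $u^{-M}$. Then $P(z)$ is the POVM element of the event that the region contains $z$.

**Theorem 3 (tripartite one-shot uncertainty relation).** *Let $\rho$ be a state of an $M$-mode system $A$ and two memories $B,C$. For any $u,v>0$ and any tests $P_B,P_C$ of volumes $u^{-M},v^{-M}$,*
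$$\int\mathrm{Tr}\big[\langle z|\rho|z\rangle\,P_B(z)\otimes P_C(z)\big]\,dz\ \le\ e^{-M\mathfrak m(u,v)}. \tag{19}$$

*Proof.* We have $P_B\otimes P_C\le P_B^\beta\otimes P_C^\gamma$. By Theorem 1, the left-hand side is at most $e^{-M(V+\beta\ln u+\gamma\ln v)}$. If $1,u,v$ form a nondegenerate triangle, choose its angles and use (6). Otherwise let $(\beta,\gamma)$ tend to $(0,0)$, $(1,0)$ or $(0,1)$. ∎

*Remark.* By Jensen's formula, $\mathfrak m(u,v)>0$ exactly when $u+v>1$. This is the threshold in (1), whose first relation reads $e^{-S(Z|B)/M}+e^{-S(Z|C)/M}\le1$ for pure states. At unit volume, the exponent is Smyth's constant $\mathfrak m(1,1)=0.3230\ldots$ [21].

The bound also applies when the observers receive a hint. In the *identification game*, Bob and Charlie prepare a state on $ABC$, and Alice measures $A$ with outcome $z$. She sends the unordered list $\{z\}\cup\Xi_B$ to Bob and $\{z\}\cup\Xi_C$ to Charlie. The decoys $\Xi_B,\Xi_C$ are Poisson processes with intensities $u^M,v^M$. The pair is independent of $z$, but the two processes may be correlated or equal. The players cannot communicate, and they win if both identify $z$.

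**Corollary 1 (identification game).** *The winning probability is at most $e^{-M\mathfrak m(u,v)}$.*

*Proof.* Let $P_B(z,\Xi_B)$ be Bob's POVM element for the answer $z$ on the list $\{z\}\cup\Xi_B$. The Mecke formula [22] gives
$$u^M\int\mathbb E\,P_B(z,\Xi_B)\,dz=\mathbb E\sum_{z\in\Xi_B}P_B(z,\Xi_B\setminus\{z\})\le\mathbb I,$$
and similarly for Charlie. The map $(X,Y)\mapsto X^\beta\otimes Y^\gamma$ is jointly operator concave [23]. Hence $\mathbb E[P_B\otimes P_C]\le(\mathbb EP_B)^\beta\otimes(\mathbb EP_C)^\gamma$, and we conclude as in Theorem 3. ∎

## 6 Optimality of the uncertainty relations

**Theorem 4 (optimality of the bipartite relation).** *For every $M$ and every $1<p<q<\infty$, no constant larger than $MV$ makes (18) valid for all finite-dimensional memories.*

In the language of [10, 11], the completely bounded $p\to q$ norm of $\mathcal M$ is $e^{-MV}$.

*Proof.* Take an extremal triple, and put $\sigma=\psi_B$ and
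$$\rho=\sigma^{\gamma/2}\psi_{AB}^{1-\gamma}\sigma^{\gamma/2}=\sigma^{s/2}F_{AB}\,\sigma^{s/2}.$$
By (3), $\|\rho^{\otimes M}\|_{(1,p)}\le1$. The operator $W=\sigma^{-s/2}\omega_B^s\sigma^{-s/2}$ is a witness of exponent $s$ in the sense of the Appendix, and so is $W^{\otimes M}$. By Lemma 1(b), $\mathrm{Tr}[W\mathcal M(\rho)]=c$. Lemma 5 gives $\|\mathcal M(\rho^{\otimes M})\|_{(1,q)}\ge c^M$. Let $c\to e^{-V}$. ∎

**Theorem 5 (optimality of the tripartite exponent).** *Fix $u,v>0$. Let $p_M$ be the supremum of the left-hand side of (19) over memories, states and tests. Then*
$$\lim_{M\to\infty}\frac1M\ln p_M=-\mathfrak m(u,v).$$
*The same holds for the optimal winning probability of the identification game.*

*Proof.* Only the lower bounds remain. Suppose first that $1,u,v$ form a nondegenerate triangle with opposite angles $\pi\alpha,\pi\beta,\pi\gamma$, and fix $\delta>0$. By (5), (17) and the law of sines, there is an extremal triple for which $\ln c$, $S(Z|B)_\omega$ and $S(Z|C)_\omega$ are within $\delta$ of $-V$, $-\ln u$ and $-\ln v$.

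Let $\Pi_B$ be the spectral projector of $\bar\omega_B^{\otimes M}$ for the interval with endpoints $e^{-M(S(B)\pm\delta)}$. Let $\Theta_B(z)$ be that of $\omega_B^{\otimes M}(z)$ for the endpoints $e^{-M(S(ZB)\pm\delta)}$. Define $\Pi_C,\Theta_C$ likewise. By Lemma 1(a,b) and the law of large numbers, $\Pi=\Pi_B\otimes\Pi_C$ fixes $\psi^{\otimes M}$ and $\Theta=\Theta_B\otimes\Theta_C$ fixes $G^{\otimes M}$, up to vectors of norm $o(1)$. Since $\|L\|^2=c$,
$$\|\Theta L^{\otimes M}\Pi\|^2\ge(1-o(1))\,c^M.$$
Put $P_B'(z)=\Pi_B\Theta_B(z)\Pi_B$, and likewise $P_C'$. Bounding the powers of $\omega$ and $\bar\omega$ in $L^{\otimes M}$ by the endpoints of their intervals gives
$$\Big\|\int|z\rangle\langle z|\otimes P_B'\otimes P_C'\,dz\Big\|\ge(1-o(1))\,c^Me^{M(\beta S(Z|B)+\gamma S(Z|C)-2\delta)}\ge(1-o(1))\,e^{-M(\mathfrak m+4\delta)}.$$
The same endpoints give $\int P_B'\,dz\le e^{M(S(Z|B)+2\delta)}\le u^{-M}e^{3M\delta}$. So $P_B=e^{-3M\delta}P_B'$ and $P_C=e^{-3M\delta}P_C'$ are admissible tests, and $p_M\ge(1-o(1))e^{-M(\mathfrak m+10\delta)}$.

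In the remaining cases, $u$ or $v$ can be increased to form a nondegenerate triangle while $\mathfrak m$ changes arbitrarily little. Tests for the larger values are admissible for the original ones, so the claim follows.

For the game, note that $P_B$ has bounded support and acts in dimension at most $d^M$. We use the method of [24]. Condition on the number of decoys in the support, and apply the Golden–Thompson inequality and $e^P\le\mathbb I+(e-1)P$ to each decoy. This gives
$$\mathbb E\,\mathrm{Tr}\exp\sum_{z\in\Xi_B}P_B(z)\le d^Me^{e-1}.$$
Thus the sum has norm at most $M\ln d+4$ with probability at least $3/4$. Bob assigns the element $P_B(z')/(M\ln d+5)$ to each point $z'$ of his list whenever these elements sum to at most $\mathbb I$, and Charlie does the same. The winning probability is then at least the left-hand side of (19) divided by $2(M\ln d+5)^2$. ∎

## 7 Exact equivalence between heterodyne measurement and quantum-limited channels

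**Theorem 6 (attenuators and amplifiers).** *Let $g>0$, $g\ne1$. Under the hypotheses of Theorem 2 and with the notation (4),*
$$\frac{q-1}q\,S_q(A|B)_{\Phi_g(\rho)}\ \ge\ \frac{p-1}p\,S_p(A|B)_\rho+M\big(V(\beta,\gamma)+\gamma\ln g+\beta\ln|g-1|\big).$$
*No larger constant is valid for all finite-dimensional memories.*

*Proof.* Let $\|\Phi\|$ be the supremum of $\|\Phi(\rho)\|_{(1,q)}/\|\rho\|_{(1,p)}$ over states with finite-dimensional memory. By Theorems 2 and 4, we must prove
$$\|\Phi_g\|=\big(g^\gamma|g-1|^\beta\big)^{-M}\|\mathcal M\|. \tag{20}$$
We adapt the transference method for Fourier multipliers on quantum tori [17], placing an auxiliary $M$-mode system $E$ in the memory.

Let $\xi^\sharp=\xi$ if $g>1$, and $\xi^\sharp=\bar\xi$ if $g<1$. For $X,X'\in\{A,Z\}$, consider a normal unital $*$-homomorphism $\mathcal T$ from $X$ to $X'E$ with
$$\mathcal T(D_X(\xi))=D_{X'}(\ell\xi^\sharp)\otimes U(\xi),$$
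where $\ell>0$ and $U(\xi)$ is a displacement of $E$, real-linear in $\xi$. We let $\mathcal T$ act trivially on $B$. It intertwines translations of $X'$ with translations of $X$ that are $\ell$ times as long. Integrating over all translations gives, for $Y\ge0$,
$$\mathrm{Tr}_{X'}\mathcal T(Y)=\ell^{-2M}\,\mathrm{Tr}_XY\otimes\mathbb I_E. \tag{21}$$
For a finite-rank state $\theta$ on $E$, the map $\mathcal T_\theta(\rho)=\ell^{2M}\theta^{1/2}\mathcal T(\rho)\theta^{1/2}$ is therefore a channel, and its output has a finite-dimensional memory. By (21) and linearity,
$$\chi_{\mathcal T_\theta(\rho)}(\ell\xi^\sharp)=\chi_\rho(\xi)\otimes\theta^{1/2}U(\xi)\theta^{1/2}. \tag{22}$$

We use two choices of maps $\Phi,\Psi$. In each, $\mathcal T$ goes from $A$ to $AE$, and $\mathcal T'$ goes from the output of $\Phi$ to the output of $\Psi$ together with $E$.

| $\Phi$ | $\Psi$ | $\ell^2$ | $U(\xi)$ | $\ell'^2$ | $U'(\xi)$ |
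|---|---|---|---|---|---|
| $\Phi_g$ | $\mathcal M$ | $\lvert g-1\rvert/g$ | $D_E(\xi/\sqrt g)$ | $\lvert g-1\rvert$ | $D_E(\xi)$ |
| $\mathcal M$ | $\Phi_g$ | $g/\lvert g-1\rvert$ | $D_E(\ell'\,\overline{\xi^\sharp})$ | $1/\lvert g-1\rvert$ | $D_E(\ell'\,\overline{\xi^\sharp})$ |

All four assignments preserve the commutation relations. The homomorphisms exist by the Stone–von Neumann theorem when $X=A$. When $X=Z$, they exist because commuting, linearly independent quadratures have an absolutely continuous joint spectrum. In both rows, (2) and (22) give
$$\Psi\circ\mathcal T_\theta=\mathcal T'_\theta\circ\Phi. \tag{23}$$

*The input.* As in Theorem 2, take $\rho=\sigma^{\gamma/2}\tau^{1/p}\sigma^{\gamma/2}$ with $\|\rho\|_{(1,p)}=1$. By (21), the operator $\ell^{2M}\mathcal T(\tau)$ has marginal $\mathbb I_E$. Lemma 4(i), with memory $E$, gives $\|\theta^{1/2p}\mathcal T(\tau)^{1/p}\theta^{1/2p}\|_p\le\ell^{-2M/p}$. Taking $K=(\sigma\otimes\theta)^{\gamma/2}$ in (3),
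$$\|\mathcal T_\theta(\rho)\|_{(1,p)}\le\ell^{2M\gamma}.$$

*The output.* By Lemma 5, there is a witness $W$ of exponent $s$ with $\mathrm{Tr}[W\Phi(\rho)]=\|\Phi(\rho)\|_{(1,q)}$. By (21), $\ell'^{2Ms}\mathcal T'(W)$ is again a witness. Hence (23) and Lemma 5 give
$$\ell'^{2Ms}\,\mathrm{Tr}\big[\mathcal T'(W)\,\mathcal T'_\theta(\Phi(\rho))\big]\le\ell^{2M\gamma}\,\|\Psi\|.$$
The trace equals $\mathrm{Tr}[W\,\mathcal R_\theta(\Phi(\rho))]$, where by (22) the map $\mathcal R_\theta$ multiplies the characteristic function by
$$\mathrm{Tr}\big[\theta^{1/2}U'(\xi)\theta^{1/2}U'(\xi)^\dagger\big].$$
This function is continuous and positive definite, so $\mathcal R_\theta$ is a random translation. For the thermal state with $m$ photons per mode,
$$\mathrm{Tr}\big[\theta^{1/2}D_E(\xi)\theta^{1/2}D_E(\xi)^\dagger\big]=e^{-(\sqrt{m+1}-\sqrt m)^2|\xi|^2}\to1\qquad(m\to\infty).$$
The same limit holds along suitable finite-rank truncations. The random translation then tends to zero in law, so $\mathcal R_\theta(\Phi(\rho))\to\Phi(\rho)$ in trace norm. Since $W$ is bounded,
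$$\ell'^{2Ms}\,\|\Phi\|\le\ell^{2M\gamma}\,\|\Psi\|.$$
The two rows of the table give the two inequalities in (20). ∎

## Appendix

Let $X$ be a classical or quantum system, and $0<x<1$. A *witness of exponent $x$* is an operator $W=\sigma^{-x/2}\omega^x\sigma^{-x/2}$, where $\omega\ge0$ is bounded on $XB$ and $\sigma=\mathrm{Tr}_X\omega$ is bounded with bounded inverse.

**Lemma 4 (interpolation).**

*(i) For any such witness and any finite-rank $K$ on $B$, $\|K^\dagger WK\|_{1/x}\le\|K\|_{2/x}^2$.*

*(ii) Let $B,C$ be finite-dimensional, let $\|\psi\|\le1$, and let $\sigma_B\ge\psi_B$ and $\sigma_C\ge\psi_C$ be invertible. Then $\mathcal N(\sigma_B^{-\beta/2}\sigma_C^{-\gamma/2}\psi)\le1$.*

*Proof.* (i) By polar decomposition, we may take $K=\tau^{x/2}$ for a state $\tau$. The family $\omega^{\zeta/2}\sigma^{-\zeta/2}\tau^{\zeta/2}$ has operator norm at most one for $\mathrm{Re}\,\zeta=0$, and Hilbert–Schmidt norm one for $\mathrm{Re}\,\zeta=1$. By Stein interpolation for Schatten norms, its $2/x$-norm at $\zeta=x$ is at most one.

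(ii) For states $\tau_B,\tau_C$, consider
$$\ln\big\|\big(\tau_B^{\zeta/2}\sigma_B^{-\zeta/2}\otimes\tau_C^{\zeta'/2}\sigma_C^{-\zeta'/2}\big)\psi\big\|.$$
By the three-lines theorem, its supremum over the imaginary parts is convex in $(\mathrm{Re}\,\zeta,\mathrm{Re}\,\zeta')$. It is at most zero at $(0,0)$, $(1,0)$ and $(0,1)$, and hence at $(\beta,\gamma)$. ∎

The next lemma is the form of Pisier's duality [10] that we need.

**Lemma 5 (duality).** *Let $\rho\ge0$ be bounded with finite trace on $XB$, with $\rho_B$ of finite rank, and let $x=1-1/p$. Then $\mathrm{Tr}[W\rho]\le\|\rho\|_{(1,p)}$ for every witness of exponent $x$. If $B$ is restricted to the support of $\rho_B$, there is a bounded state $\omega$ with invertible marginal $\sigma$ such that*
$$\rho=\|\rho\|_{(1,p)}\ \sigma^{x/2}\omega^{1-x}\sigma^{x/2},$$
*and the corresponding witness attains equality.*

*Proof.* The inequality follows from (3), Hölder's inequality and Lemma 4(i).

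If $\rho_B$ is invertible, (3) is the infimum of $\|K\|_{2/x}^2\|K^{-1}\rho^{1/2}\|_{2p}^2$ over invertible $K$. Since $K'\mapsto\|K'\rho^{1/2}\|_{2p}$ is a norm on matrices, the infimum is attained, and we may take $K=\sigma^{x/2}$ for an invertible state $\sigma$. Let $Y=K^{-1}\rho K^{-1}$ and $\omega=Y^p/\mathrm{Tr}\,Y^p$. Stationarity under $K\to K(1+\epsilon H)$ gives $\mathrm{Tr}\,\sigma H=\mathrm{Tr}\,\omega H$ for every Hermitian $H$ on $B$. Hence $\sigma=\mathrm{Tr}_X\omega$. ∎

The last lemma combines an entropy flow, as in [25], with a resolvent representation of the relative entropy, as in [26].

**Lemma 6 (entropy and estimation error).** *Let $\rho$ be a finite-energy state of one mode $A$ and a finite-dimensional memory $B$, with $\rho_B$ invertible. With $\Sigma$ as in (10) and $0<x<1$,*
$$e^{S(A|B)}\le\int t^{-x}\,\Sigma(t)\,d\nu.$$

*Proof.* Suppose first that the support of $\rho$ is the whole subspace with at most $m$ photons. Evolve $\rho$ by $\dot\rho=a\rho a^\dagger-\frac12\{N,\rho\}$ for a time $\tau$. The support and $\rho_B$ do not change, and $S(A|B)_\tau\to0$ as $\tau\to\infty$. Since $n$ and $y$ are multiplied by $e^{-\tau}$ and $e^{-\tau/2}$, (16) gives
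$$\Sigma_\tau(t)=e^{-\tau}\Sigma(t)+(1-e^{-\tau})\,t.$$

Work in a complete eigenbasis at time $\tau$, and sum over the pairs $i,j$ with $\rho_i>0$. This loses nothing, because $a$ preserves the support. For $X=a^\dagger+K$,
$$1=\mathrm{Tr}\,\rho\,[a,X]=\sum a_{ij}X_{ji}(\rho_i-\rho_j).$$
Cauchy–Schwarz and minimization over $K$ give
$$\sum|a_{ij}|^2\frac{(\rho_i-\rho_j)^2}{\rho_j+t\rho_i}\ge\frac1{\Sigma_\tau(t)}.$$
We also have $\sum|a_{ij}|^2(\rho_j-\rho_i)=-1$ and
$$\rho_j\ln\frac{\rho_j}{\rho_i}=\rho_j-\rho_i+\int\frac{(\rho_j-\rho_i)^2}{\rho_j+t\rho_i}\,t\,d\nu.$$
Therefore
$$\frac d{d\tau}S(A|B)_\tau=\sum|a_{ij}|^2\rho_j\ln\frac{\rho_j}{\rho_i}\ \ge\ \int\Big(\frac t{\Sigma_\tau(t)}-1\Big)d\nu=\int\partial_\tau\ln\Sigma_\tau(t)\,d\nu.$$
Integrate in $\tau$, use $\Sigma_\tau(t)\ge(1-e^{-\tau})t$, and let $\tau\to\infty$. Since $\int\ln t\,d\nu=0$,
$$S(A|B)\le\int\ln\Sigma\,d\nu=\int\ln\big(t^{-x}\Sigma\big)\,d\nu.$$
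Jensen's inequality gives the claim.

A general $\rho$ is a trace-norm limit of states of the above kind whose moments $n$ and $y$ converge. The right-hand side of the claim converges by (16) and dominated convergence. The entropy $S(AB)$ is lower semicontinuous and $S(B)$ is continuous, so the inequality passes to the limit. ∎

## References

1. M. Berta, M. Christandl, R. Colbeck, J. M. Renes, R. Renner, Nat. Phys. 6, 659 (2010).
2. P. J. Coles, M. Berta, M. Tomamichel, S. Wehner, Rev. Mod. Phys. 89, 015002 (2017).
3. A. Wehrl, Rep. Math. Phys. 16, 353 (1979).
4. E. H. Lieb, *Proof of an entropy conjecture of Wehrl*, Commun. Math. Phys. 62, 35 (1978).
5. G. De Palma, *Uncertainty relations with quantum memory for the Wehrl entropy*, Lett. Math. Phys. 108, 2139 (2018), arXiv:1709.04921.
6. G. De Palma, D. Trevisan, Commun. Math. Phys. 360, 639 (2018).
7. G. De Palma, *The Wehrl entropy has Gaussian optimizers*, Lett. Math. Phys. 108, 97 (2018).
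8. Y. Gao, G. Adesso, *Gaussian Is All You Need: Rényi Optimizers and Optical Channel Simulation*, arXiv:2611.33955.
9. *Quantum sharp Young inequality*, arXiv:2612.16469.
10. G. Pisier, *Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps*, Astérisque 247 (1998).
11. I. Devetak, M. Junge, C. King, M. B. Ruskai, Commun. Math. Phys. 266, 37 (2006).
12. F. Furrer, M. Berta, M. Tomamichel, V. B. Scholz, M. Christandl, J. Math. Phys. 55, 122205 (2014).
13. A. Leverrier, *Finite-key security of Gaussian-modulated CVQKD without active symmetrisation*, arXiv:2612.19372.
14. M. Tomamichel, S. Fehr, J. Kaniewski, S. Wehner, New J. Phys. 15, 103002 (2013).
15. E. H. Lieb, *Gaussian kernels have only Gaussian maximizers*, Invent. Math. 102, 179 (1990).
16. Y. Gao, G. Adesso, *Entanglement cost and classical capacity of multimode Gaussian states and channels*, arXiv:2611.22915.
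17. Z. Chen, Q. Xu, Z. Yin, *Harmonic analysis on quantum tori*, Commun. Math. Phys. 322, 755 (2013).
18. M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel, J. Math. Phys. 54, 122203 (2013).
19. J. Milnor, Bull. Amer. Math. Soc. 6, 9 (1982).
20. V. Maillot, Mém. Soc. Math. Fr. 80 (2000).
21. C. J. Smyth, Bull. Austral. Math. Soc. 23, 49 (1981).
22. G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).
23. E. H. Lieb, Adv. Math. 11, 267 (1973); T. Ando, Linear Algebra Appl. 26, 203 (1979).
24. R. Ahlswede, A. Winter, IEEE Trans. Inf. Theory 48, 569 (2002).
25. R. König, G. Smith, IEEE Trans. Inf. Theory 60, 1536 (2014).
26. A. Lesniewski, M. B. Ruskai, J. Math. Phys. 40, 5702 (1999).
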